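# A Short Proof of the Asymptotic Convergence-Rate of Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Szepesvári (1997) bounded the almost sure error of Q-learning with harmonic learning rates by the slower of $O(1/t^{R(1-\gamma)})$ and $O(\sqrt{\log\log t/t})$. Here $\gamma$ is the discount factor and $R=p_{\min}/p_{\max}$ compares the smallest and largest sampling probabilities. We give a complete proof that consists of two telescoping sums and the Azuma–Hoeffding inequality. The sampling probabilities cancel in the course of the proof, so for $\gamma>1/2$ we obtain the stronger bound $O(1/t^{1-\gamma})$. The only parameter value we exclude from the original bound is $(\gamma,R)=(1/2,1)$, where we show that it is false.

## 1 INTRODUCTION

Q-learning converges with probability one (Jaakkola et al., 1994; Tsitsiklis, 1994), and a rate for this convergence was given in (Szepesvári, 1997). That proof compares the algorithm with an auxiliary process and cuts time into random epochs in which every state-action pair is visited. It estimates a product over the epochs by large deviations, and then treats a perturbed recursion using a law of the iterated logarithm for the Robbins–Monro method.

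We show that none of these devices is needed. Each entry of the table is an average of its past targets, that is, a ratio of two sums. Replacing the terms of both sums by their conditional means cancels the sampling probability and gives
$$Q_{t+1}=\frac1t\sum_{s=1}^t TQ_s+O\Big(\sqrt{\log\log t/t}\Big),$$
where $T$ is the Bellman operator. No asynchrony remains in this formula, and the *cumulative* error satisfies a scalar inequality that telescopes.

Other analyses use epochs (Even-Dar and Mansour, 2003), sandwiching sequences for synchronous updates (Wainwright, 2019), or a recursive error decomposition for rescaled deterministic learning rates (Qu and Wierman, 2020). The recent almost sure bounds of (Liu et al., 2026) use a smoothed Lyapunov function. They also concern deterministic learning rates, and they lose an arbitrarily small power of $t$.

Several of our ingredients have precedents. The exponent $1-\gamma$ was identified in the mean-square sense, by linearization, in (Devraj and Meyn, 2017; 2020). The observation that count-based learning rates undo unequal sampling appears there and in (Chen and Nanda, 2025). The sampling indicator is centred at its conditional mean in (Qu and Wierman, 2020). Writing a process as a martingale plus a sum over its own past is familiar from urn models (see e.g. (Bai et al., 2002)). What we add is the combination above, which applies directly to the nonlinear, asynchronous algorithm.

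## 2 Q-LEARNING

Let $X$ and $A$ be finite sets of states and actions, and let $0\le\gamma<1$. We write $i=(x,a)$ for a state-action pair and $\|\cdot\|$ for the maximum norm. At time $t=1,2,\dots$ the learner observes a pair $i_t$, a next state $y_t$ and a reward $r_t$. Let $\mathcal F_t$ be the history before time $t$. Given $\mathcal F_t$ and $i_t=i$, the state $y_t$ has law $P(i,\cdot)$ and $r_t$ has mean $\bar r(i)$.

Starting from a fixed table $Q_1$, the algorithm changes only the entry $i_t$ at time $t$:
$$Q_{t+1}(i_t)=(1-\alpha_t)Q_t(i_t)+\alpha_tY_t,\qquad Y_t=r_t+\gamma\max_bQ_t(y_t,b).\tag{1}$$
The Bellman operator
$$(TQ)(i)=\bar r(i)+\gamma\sum_yP(i,y)\max_bQ(y,b)$$
satisfies $\|TQ-TQ'\|\le\gamma\|Q-Q'\|$, and $Q^*$ denotes its fixed point. Since $Q_t$ is determined by $\mathcal F_t$,
$$E[Y_t\mid\mathcal F_t,i_t]=(TQ_t)(i_t).\tag{2}$$

## 3 THE MAIN RESULT

We work under the conditions of (Szepesvári, 1997). The rewards are bounded, $|r_t|\le r_{\max}$ for some $r_{\max}>0$. Each pair is drawn independently of the past from a fixed distribution, so that $\Pr(i_t=i\mid\mathcal F_t)=p_i>0$. (Section 4 relaxes this.) The learning rate is
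$$\alpha_t=1/S_t(i_t),\qquad S_t(i)=1+\#\{1\le s\le t:i_s=i\}.$$
Put $R=p_{\min}/p_{\max}$, where $p_{\min}=\min_ip_i$ and $p_{\max}=\max_ip_i$.

THEOREM 3.1 *With probability one there is a finite $B$ such that, for all large $t$,*
$$\|Q_t-Q^*\|\le B\cdot\begin{cases}1/t^{1-\gamma},&\gamma>1/2;\\ (\log t)\sqrt{\log\log t/t},&\gamma=1/2;\\ \sqrt{\log\log t/t},&\gamma<1/2.\end{cases}\tag{3}$$
*In particular, unless $(\gamma,R)=(1/2,1)$, with probability one and for all large $t$,*
$$\|Q_t-Q^*\|\le B\max\left\{\frac1{t^{R(1-\gamma)}},\ \sqrt{\frac{\log\log t}{t}}\right\}.\tag{4}$$
*In (4) the constant can be taken deterministic, except when $R=1$ and $\gamma>1/2$.*

Inequality (4) is Theorem 3.1 of (Szepesvári, 1997). The two rates are displayed separately there, but the abstract and the remark following the theorem show that the slower one is meant. In Section 4 we show that neither rate is valid alone for all $\gamma$, and that both exceptions above are unavoidable. The proof has three steps.

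**Step 1.** We write each entry as an average. Let $K=\max\{\|Q_1\|,r_{\max}/(1-\gamma)\}$. If $\|Q_t\|\le K$, then $|Y_t|$ and $\|TQ_t\|$ are at most $r_{\max}+\gamma K\le K$, and so $\|Q_{t+1}\|\le K$ by (1). Hence these bounds hold for every $t$.

Fix $i$, and let $I_t$ be the indicator of $\{i_t=i\}$. Whether or not $i$ is visited at time $t$, we have $S_t(i)Q_{t+1}(i)=S_{t-1}(i)Q_t(i)+I_tY_t$. Summing,
$$S_t(i)\,Q_{t+1}(i)=Q_1(i)+\sum_{s=1}^tI_sY_s.\tag{5}$$

**Step 2.** We replace the sums on both sides of (5) by sums of conditional means. Put $h_t=\sqrt{t\log\log t}$ for $t\ge3$. The cost of the replacement is bounded by the following classical fact, whose usual proof we include.

LEMMA 3.2 *Let $M_t$ be a martingale with $M_0=0$ and increments bounded in absolute value by $c>0$. Then with probability one (w.p.1), $|M_t|\le3c\,h_t$ for all large $t$.*

*Proof.* The maximal Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) states that
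$$\Pr\Big(\max_{t\le n}|M_t|\ge u\Big)\le2e^{-u^2/(2nc^2)}.$$
For $n=2^k$ and $u=2c\sqrt{2^k\log k}$ the right side is $2/k^2$, which is summable. By the Borel–Cantelli lemma, w.p.1, for all large $k$ and $2^{k-1}<t\le2^k$,
$$|M_t|\le2c\sqrt{2t\log(1+\log_2t)}\le3c\,h_t.\qquad\square$$

By the sampling assumption and (2),
$$D_t=\sum_{s=1}^t(I_s-p_i)\qquad\text{and}\qquad M_t=\sum_{s=1}^t\big(I_sY_s-p_i(TQ_s)(i)\big)$$
are martingales, with increments bounded by $1$ and $2K$ respectively. Since $S_t(i)=1+p_it+D_t$, Equation (5) reads
$$p_i\Big(t\,Q_{t+1}(i)-\sum_{s=1}^t(TQ_s)(i)\Big)=Q_1(i)+M_t-(1+D_t)Q_{t+1}(i).$$
By the lemma, the right side is eventually at most $2K+9Kh_t\le10Kh_t$ in absolute value. Let $C=10K/p_{\min}$. There are finitely many pairs, so w.p.1 there is a $t_0\ge3$ such that
$$\Big\|Q_{t+1}-\frac1t\sum_{s=1}^tTQ_s\Big\|\le\frac{Ch_t}t\qquad(t\ge t_0).\tag{6}$$

**Step 3.** The rest is deterministic. Let $d_t=\|Q_t-Q^*\|$ and $U_t=d_1+\dots+d_t$. Since $\|TQ_s-Q^*\|\le\gamma d_s$, (6) gives
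$$d_{t+1}\le\frac{\gamma U_t+Ch_t}{t}\qquad(t\ge t_0).\tag{7}$$
Add $U_t$ to both sides, use Bernoulli's inequality $1+\gamma/t\le(1-1/t)^{-\gamma}$, and divide by $t^\gamma$:
$$\frac{U_{t+1}}{t^\gamma}\le\frac{U_t}{(t-1)^\gamma}+\frac{Ch_t}{t^{1+\gamma}}.$$
This telescopes. With $Z=U_{t_0}/(t_0-1)^\gamma$ we get $U_t\le U_{t+1}\le t^\gamma\big(Z+C\sum_{s=3}^th_s/s^{1+\gamma}\big)$, so by (7),
$$d_{t+1}\le C\sqrt{\frac{\log\log t}{t}}+\frac1{t^{1-\gamma}}\left(Z+C\sum_{s=3}^t\frac{\sqrt{\log\log s}}{s^{\gamma+1/2}}\right).$$
The sum is bounded if $\gamma>1/2$. It is at most $(\log t)\sqrt{\log\log t}$ if $\gamma=1/2$, and at most $t^{1/2-\gamma}\sqrt{\log\log t}/(1/2-\gamma)$ if $\gamma<1/2$. This proves (3).

It remains to read off (4). If $\gamma<1/2$, it is immediate from (3), and $B$ can be taken deterministic because the only random term, $Z/t^{1-\gamma}$, is of lower order. If $\gamma\ge1/2$ and $R<1$, the right side of (3) is $o(1/t^{R(1-\gamma)})$, so (4) holds with $B=1$. If $\gamma>1/2$ and $R=1$, then (4) is the first case of (3). This proves Theorem 3.1. $\square$

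## 4 DISCUSSION AND CONCLUSIONS

The proof above uses nothing from this section. We first show that the exceptions in Theorem 3.1 cannot be removed. Take one state and one action, so that $R=1$. Let $Q_1=0$ and let the rewards be independent fair signs. Then $Q^*=0$, and solving (1) gives
$$Q_t=b_t\sum_{s<t}c_sr_s,\qquad b_t=\prod_{s=2}^t\Big(1-\frac{1-\gamma}s\Big)\asymp t^{\gamma-1},\qquad c_s=\frac1{(s+1)b_{s+1}}\asymp s^{-\gamma}.$$
Kolmogorov's law of the iterated logarithm (Kolmogorov, 1929) applies to partial sums $W_t$ of independent, centred, uniformly bounded variables with $v_t=\operatorname{Var}W_t\to\infty$. It states that $\limsup|W_t|/\sqrt{2v_t\log\log v_t}=1$ w.p.1. Take $W_t=\sum_{s<t}c_sr_s$.

- If $\gamma<1/2$, then $v_t\asymp t^{1-2\gamma}$, so $|Q_t|$ is of order $\sqrt{\log\log t/t}$ infinitely often. The first rate in (4) is therefore not valid alone.
- If $\gamma=1/2$, then $v_t\asymp\log t$, so $|Q_t|$ is of order $\sqrt{(\log t)(\log\log\log t)/t}$ infinitely often. Thus (4) fails w.p.1 at $(\gamma,R)=(1/2,1)$.
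- If $\gamma>1/2$, then $\sum c_s^2<\infty$, so $W_t$ converges w.p.1 to some $W$. By symmetry, $\Pr(W\ge c_1+\dots+c_n)\ge2^{-n-1}$ for every $n$. Since $\sum c_s=\infty$, the variable $W$ is unbounded. So the exponent $1-\gamma$ cannot be improved, $B$ must be random, and the second rate in (4) is not valid alone.

The convention for counting visits is immaterial. If the count omits the current visit, so that the first learning rate is $1$, then $Q_1(i)$ in (5) is replaced by $Q_{t+1}(i)$. We used only that this term is bounded by $K$.

An extension to on-line learning is sketched in (Szepesvári, 1997). It can be obtained from (5) under conditions on the visit counts alone.

PROPOSITION 4.1 *Replace the sampling assumption by one of the following conditions, required w.p.1 for every $i$, with constants $p_i>0$.*

*(a) If $S_t(i)=p_it+O(h_t)$, with a deterministic implied constant for large $t$, then Theorem 3.1 holds unchanged.*

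*(b) If only $S_t(i)/t\to p_i$, then (4) holds with a random $B$, provided that $R<1$ or $\gamma<1/2$.*

*Proof.* However the pairs are chosen, (2) and Lemma 3.2 give
$$\sum_{s=1}^tI_s(Y_s-f_s)=O(h_t),\qquad\text{where }f_s=(TQ_s)(i).\tag{8}$$

(a) Step 2 needs only that $D_t$ and $M_t$ are $O(h_t)$. For $D_t$ this is assumed. The sum $M_t$ differs from the sum in (8) by
$$\sum_{s=1}^t(I_s-p_i)f_s=D_tf_t+\sum_{s<t}D_s(f_s-f_{s+1}).$$
This is $O(h_t)$, because $|f_s-f_{s+1}|\le\|Q_s-Q_{s+1}\|\le2K/S_s(i_s)=O(1/s)$ and $\sum_{s=3}^th_s/s\le2h_t$. All implied constants are deterministic for large $t$.

(b) If $\gamma<1/2$, let $\beta=1/2$. Otherwise choose $\beta$ with $R(1-\gamma)<\beta<1-\gamma$. In both cases $\beta\le1/2$, and we can fix $\rho$ with $\gamma/(1-\beta)<\rho<1$. Put $g_t=t^{-\beta}\sqrt{\log\log(t+2)}$ and $H_t=\max_{s\le t}d_s/g_s$. It suffices to show that $H_t$ is bounded. By (5) and (8),
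$$S_t(i)\,|Q_{t+1}(i)-Q^*(i)|\le O(h_t)+\gamma H_t\sum_{s=1}^tI_sg_s.$$
The $k$th visit to $i$ occurs at time $(1+o(1))k/p_i$, so $\sum_{s\le t}I_ss^{-\beta}\sim S_t(i)t^{-\beta}/(1-\beta)$. Hence $\sum_{s\le t}I_sg_s\le(1+o(1))S_t(i)g_{t+1}/(1-\beta)$. Dividing the display by $S_t(i)g_{t+1}$ gives $d_{t+1}/g_{t+1}\le C'+\rho H_t$ for all $t\ge t_1$, with some finite $C'$ and $t_1$. By induction, $H_t\le\max\{H_{t_1},C'/(1-\rho)\}$. $\square$

By Lemma 3.2, condition (a) holds for every i.i.d. sequence of pairs with $p_{\min}>0$, even one that depends on earlier rewards and transitions. It also holds when the pairs form an irreducible Markov chain with transition matrix $\Pi$ and stationary law $p$. Indeed, a solution $u$ of the Poisson equation $u-\Pi u=\mathbf 1_{\{i\}}-p_i$ expresses $D_t$ as the martingale $\sum_{s\le t}\big(u(i_{s+1})-(\Pi u)(i_s)\big)$ plus a bounded term. Condition (b) covers any learning policy whose occupation frequencies converge to positive limits. Under that condition alone we make no claim when $R=1$ and $\gamma\ge1/2$.

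Finally, the proof of Theorem 3.1 used only that the targets are bounded and that their conditional mean is a maximum-norm contraction of the current table. It therefore applies to any update of the form (1) with these two properties, such as Q-learning for discounted zero-sum Markov games.
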